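# Self-financed best-of-both-worlds: Keeping every data-dependent bound in bandits and partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with limited feedback has two main notions of adaptivity. *Data-dependent bounds* improve on the worst case when an adversarial loss sequence is benign, and *best-of-both-worlds* (BOBW) guarantees add logarithmic regret when the losses are stochastic. The two have been combined one bound at a time, usually by redesigning the regularizer and the learning rate. We prove that no redesign is needed. A single reduction takes an arbitrary algorithm as a black box and keeps every data-dependent bound that it has against adaptive adversaries, up to a factor $4$ and an additive $1$. The bounds need only be monotone under deleting rounds. They may be unobservable, and the reduction is not told what they are. For square-root bounds such as the sparsity-dependent bound, the factor on the leading term can be made arbitrarily close to one. If the input has regret $\sqrt{\Lambda n}$ after $n$ rounds of a stochastic multi-armed bandit, the output has regret $O(\sum_{a\ne a^*}\log (T)/\Delta_a+\Lambda/\Delta_{\min})$, and the second term cannot be removed. The reduction also covers linear bandits, feedback graphs, and locally observable partial monitoring. It bets against the input algorithm and spends only the winnings on an algorithm with logarithmic regret. A simpler variant combines a game-dependent bound with BOBW in globally observable partial monitoring, which answers a question of Tsuchiya, Ito, and Honda.

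## 1 Introduction

This paper studies repeated decisions with limited feedback. In multi-armed bandits (MAB), a learner picks one of $k$ actions in each of $T$ rounds and sees only the loss of that action. In partial monitoring (PM), it sees only a signal related to the losses. The aim is small regret relative to the best fixed action.

Worst-case regret bounds are often pessimistic, and two ways of improving them have been studied extensively. Data-dependent bounds make no statistical assumption, but replace $T$ by a statistic of the losses. Examples are the loss of the best action, the variation, the path length, and the sparsity [8, 25]. BOBW algorithms remain safe against an adversary and have logarithmic regret when the losses are i.i.d. [9, 28].

Obtaining both properties has required a new design for nearly every bound [25, 14, 15, 23, 20, 27]. Tsuchiya, Ito, and Honda [23] sought a general method. They introduced a learning rate for follow-the-regularized-leader (FTRL) that responds to both stability and penalty. It combines BOBW with sparsity- and game-dependent bounds, at the cost of a factor $\sqrt{\log T}$ in the adversarial regime and with stochastic regret of order $\log^2T$. Later work removed such factors for particular bounds [20, 27]. The underlying question remains: *is every data-dependent bound compatible with BOBW, and at what price?*

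Standard ways of combining algorithms do not answer it. A bandit master algorithm [1] adds a $\sqrt T$ term, which destroys both properties. The reduction of Dann, Wei, and Zimmert [10] treats specific bounds and needs stability under importance weighting. One could let a BOBW algorithm spend a fixed regret allowance $M$. This adds $M$ to every adversarial bound and helps only when the gaps exceed about $\log(T)/M$. The right allowance is the value of the data-dependent bound itself, which the learner generally cannot observe. (Appendix A discusses further related work and the ideas that we borrow.)

### 1.1 Contribution of this study

We answer the question with a *self-financing reduction* (Definition 4), which earns its allowance by outperforming the input algorithm. The results are as follows (see also Table 1).

- (Section 4) The main result, Theorem 1, shows that the reduction keeps all monotone data-dependent bounds of an arbitrary algorithm at once and adds logarithmic stochastic regret. Its constants are universal, and it holds for all gaps and horizons.
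- (Section 5) In MAB, the logarithmic term has the optimal form $\sum_{a\ne a^*}\log(T)/\Delta_a$. In $d$-dimensional linear bandits it is $d\log(k)\log(T)/\Delta_{\min}$.
- (Section 6) Theorem 1 also applies to locally observable PM. For algorithms that can compute their own regret bound, a simpler combination handles corrupted environments and global observability.

**Table 1.** Combining data-dependent bounds with BOBW. The last column shows only the dependence on $T$.

| Reference | Bounds obtained | Algorithm | Stochastic regret |
|---|---|---|---|
| Tsuchiya et al. [23] | Sparsity- and game-dependent, times $\sqrt{\log T}$ | Tailored FTRL | $\log^2T$ |
| Dann et al. [10] | Worst-case and first-order | Stable under importance weighting | $\log T$ or $\mathrm{polylog}\,T$ |
| Nguyen et al. [20] | Sparsity, variation, first-order (MAB) | Tailored FTRL | $\log T$ |
| Zhang [27] | Optimal first-order (MAB) | Tailored FTRL | $\log T$ |
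| **Theorem 1** | **Every monotone bound of the input, times 4, plus 1** | **Black box** | $\log T$ |

## 2 Setup

This section defines the games, the regimes, and the class of bounds that we preserve.

**Notation.** Let $[k]=\{1,\dots,k\}$ and let $e_a$ be the $a$-th standard basis vector. We assume $k,T\ge2$. The notation $O(\cdot)$ hides only universal constants.

### 2.1 Games

A game has $k$ actions, a set of outcomes, a loss $\ell(a,x)\in[-1,1]$, and a signal $\sigma(a,x)$. In round $t$ the environment chooses an outcome $x_t$. The learner simultaneously chooses $A_t$ and then sees $\sigma(A_t,x_t)$. We write $\ell_t=\ell(\cdot,x_t)$. A game has *bandit feedback* if the signal determines the loss of the played action, as in MAB and in linear and combinatorial bandits.

### 2.2 Considered regimes

In the *adversarial regime*, $x_t$ may depend on everything before round $t$, including the learner's past random bits. If the learner's action distribution is a function of its past actions and signals, as in FTRL, this is the usual adaptive adversary. The adversary may also end the game before any round. With $\tau\le T$ the number of rounds played, define
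$$\mathsf{Reg}_\tau(b)=\mathbb E\sum_{t\le\tau}(\ell_{tA_t}-\ell_{tb}),\qquad \mathsf{Reg}_T=\max_b\mathsf{Reg}_T(b).$$

In the *stochastic regime*, the outcomes are i.i.d. As in [23], we assume a unique optimal action $a^*$. Let $\Delta_a=\mathbb E[\ell_{ta}-\ell_{ta^*}]\in[0,2]$ and
$$\Delta_{\min}=\min_{a\ne a^*}\Delta_a,\qquad H=(1+\log T)\sum_{a\ne a^*}\frac1{\Delta_a}.$$

The *adversarial regime with a $(\Delta,C,T)$ self-bounding constraint* [28] requires $\mathsf{Reg}_T\ge\mathbb E\sum_t\Delta_{A_t}-C$, where $\Delta\in[0,2]^k$ vanishes only at $a^*$. It includes stochastic environments with corruptions.

### 2.3 Data-dependent bounds

**Definition 1.** A *data-dependent bound* is a pair $(\Phi,g)$. The statistic $\Phi(b;x_1,\dots,x_n)\ge0$ does not increase when outcomes are deleted from the sequence, and the function $g\ge0$ is nondecreasing. An algorithm *achieves* the bound if, for every adversary and every $b$,
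$$\mathsf{Reg}_\tau(b)\le g\big(\mathbb E\,\Phi(b;x_1,\dots,x_\tau)\big).$$
It is a *square-root bound* if $\Phi=\sum_t\varphi(b,x_t)$ with $\varphi\ge0$ and $g(z)=\sqrt z+c$.

The statistic $L_2=\sum_t\|\ell_t\|_2^2$ qualifies, as does $\sum_t\ell_{tb}$ for nonnegative losses. So do the variation $\min_v\sum_t\|\ell_t-v\|^2$ and the path length $\sum_t\|\ell_t-\ell_{t-1}\|$, in any norm.

Published bounds are often stated only for $\tau=T$. They extend to stopped games whenever appending zero loss vectors leaves $\Phi$ unchanged, because the adversary can pad the remaining rounds with zeros.

## 3 Preliminaries

This section introduces the tools from which the reduction is built.

**Subroutines.** A master algorithm *delegates* a round to a subroutine if the subroutine draws the action with fresh randomness and receives the signal. In all other rounds the subroutine is frozen. The decision to delegate may depend on the past and on the master's coins, but not on $x_t$ or on the subroutine's draw. We use two standard facts.

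- **(F1)** In the adversarial regime, the master and the environment together form an adversary for the subroutine. This adversary simulates the other rounds itself, presents a subsequence of $x_1,\dots,x_T$, and then stops.
- **(F2)** In the stochastic regime, $x_t$ can be generated after the decision to delegate, so each subroutine can be given its own stream of outcomes and random bits. Its behavior is then an initial segment of a stand-alone $T$-round run. These runs are independent of each other and of the master's coins.

**Duels.** The only property of the game that we need is that two actions can be compared at no extra loss.

**Definition 2.** Let $\kappa\ge2$. A game has *$\kappa$-duels* if for all $i\ne j$ there is a randomized one-round procedure, the duel $(i,j)$, with the following properties. It plays an action $A$ that equals each of $i$ and $j$ with probability at least $1/4$. From its coins and the signal it computes $Y\in[-\kappa,\kappa]$. For every outcome $x$,
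$$\mathbb E\,\ell(A,x)\le\tfrac12\big(\ell(i,x)+\ell(j,x)\big),\qquad \mathbb E\,Y=\ell(i,x)-\ell(j,x).$$
The duel $(i,i)$ plays $i$ and outputs $0$.

Every game with bandit feedback has $2$-duels: play $i$ or $j$ uniformly, and output $2\ell(i,x)$ or $-2\ell(j,x)$ accordingly. Strongly observable feedback graphs similarly have $4$-duels, because each of the two losses is revealed by one of the two actions. Section 6 treats PM.

**Certificates.** Some algorithms know their own regret bound as they run.

**Definition 3.** A *certificate* of an algorithm is a sequence $0=B_0\le B_1\le\dots\le B_T$ such that the algorithm computes $B_n$ before its $n$-th round, and $\mathsf{Reg}_\tau(b)\le\mathbb E B_\tau$ for every adversary and every $b$.

**Follow-the-regularized-leader.** Certificates arise from the usual analysis of FTRL. Let $\psi\le0$ be the negative Shannon or Tsallis entropy, normalized so that $\psi(e_b)=0$, with Bregman divergence $D_\psi$. Let $0=\beta_0<\beta_1\le\beta_2\le\cdots$, and let $q_n$ minimize $\langle\sum_{m<n}\hat y_m,q\rangle+\beta_n\psi(q)$ over the simplex. Then, for every $n$ [18, Exercise 28.12],
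$$\sum_{m\le n}\langle\hat y_m,q_m-e_b\rangle\le\sum_{m\le n}(\beta_m-\beta_{m-1})|\psi(q_m)|+\sum_{m\le n}\max_q\big\{\langle\hat y_m,q_m-q\rangle-\beta_mD_\psi(q,q_m)\big\}.\tag{1}$$
The two sums on the right are the *penalty* and the *stability*.

## 4 Self-financing reduction and regret bound

The reduction combines an arbitrary algorithm $\mathcal A$ with certified algorithms that we call *guards*. The guard $\mathcal G_a$ should have a small certificate when the environment is stochastic with optimal action $a$. Section 5 constructs such guards. No certificate is assumed for $\mathcal A$.

**Definition 4 (Self-financing reduction).** The inputs are $\mathcal A$, a parameter $\varepsilon\in(0,1/4]$, and guards $\mathcal G_a$ with certificates $B^a$ for $a\in[k]$.

*Initialization.* Start three copies of $\mathcal A$. Draw $w_2,w_3$ independently and uniformly from $[\varepsilon^2/2,\varepsilon^2]$, and set $w_1=1-w_2-w_3$. Give each action $a$ a *purse* $P_a=0$ and *accounts* $Z_{a,r}=2^{-r}/k$ for $r=1,\dots,\lceil\log_2T\rceil$. Let $\lambda_r=2^{-r}/\kappa$. The current *wealth* and *stake* of $a$ are
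$$W_a=\sum_rZ_{a,r},\qquad\theta_a=\frac{\sum_r\lambda_rZ_{a,r}}{1+\sum_r\lambda_rZ_{a,r}}.$$

*Round $t$.* Let $n_a$ be the number of rounds that $\mathcal G_a$ has played. If $B^a_{n_a+1}\le P_a$ for some $a$, delegate the round to the first such guard. Otherwise the round is *open*. Let $p_t^j$ be the action distribution of copy $j$, let $p_t=\sum_jw_jp_t^j$, and do one of the following.

1. **Base round** (probability $1-2\varepsilon$). Draw $j\sim w$ and delegate to copy $j$.
2. **Betting round** (probability $\varepsilon$). Draw $I,J\sim p_t$ independently. Play $J$ with probability $\theta_J$, and otherwise play $I$.
3. **Duel round** (probability $\varepsilon$). Draw $I,J\sim p_t$ independently and run the duel $(I,J)$, with output $Y$. Using the stake from the start of the round, multiply each $Z_{J,r}$ by $1+\lambda_r(1-\theta_J)Y$. If now $W_J\ge2(P_J+1)$, make a *transfer*: add $W_J/2$ to $P_J$ and halve every $Z_{J,r}$.

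A purse records the total amount ever deposited, so it never decreases.

**Theorem 1 (BOBW with every data-dependent bound).** *In a game with $\kappa$-duels, the reduction has the following guarantees.*

*(I) In the adversarial regime, let $\mathsf{Reg}^{(j)}(b)$ be the regret of copy $j$ on its own rounds. Then*
$$\mathsf{Reg}_T(b)\le1+\frac1{1-2\varepsilon}\sum_{j=1}^3\mathsf{Reg}^{(j)}(b).\tag{2}$$
*Consequently, for every data-dependent bound $(\Phi,g)$ achieved by $\mathcal A$, writing $\bar\Phi=\mathbb E\,\Phi(b;x_1,\dots,x_T)$,*
$$\mathsf{Reg}_T(b)\le\frac3{1-2\varepsilon}\,g(\bar\Phi)+1.$$
*For a square-root bound, $\mathsf{Reg}_T(b)\le(1+8\varepsilon)\sqrt{\bar\Phi}+6c+1$.*

*(II) Fix a stochastic environment. Suppose that $\mathcal A$, run alone in it, has regret at most $\sqrt{\Lambda n}+c$ after each $n\le T$ rounds, where $\Lambda,c\ge0$. Let $U=\mathbb EB_T^{a^*}$ for a stand-alone run of $\mathcal G_{a^*}$. Then*
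$$\mathsf{Reg}_T=O\Big(\varepsilon^{-4}\Big(U+\frac{\Lambda+\kappa^2\log(kT)}{\Delta_{\min}}+c\Big)\Big).$$

The proof is in Appendix B. The choice $\varepsilon=1/8$ gives the factor $4$. The reduction uses none of $\Phi$, $g$, $\Lambda$, $c$, and $\Delta$.

**Remark (The term $\Lambda/\Delta_{\min}$ is necessary).** This follows from the trade-off in [17]. Let arm 1 have loss $0$, and let arm 2 have $\pm1$ losses with mean $\delta$ or $-\delta$, where $4/T\le\delta\le1/6$. Let $\mathcal A$ always play arm 1. It satisfies the hypothesis of (II) with $\Lambda=\delta^2T$ and has zero regret against arm 1.

Any algorithm with $\mathsf{Reg}_T(1)\le1$ pulls arm 2 at most $1/\delta$ times in expectation when the mean is $\delta$. Each pull contributes at most $3\delta^2$ to the KL divergence between the two environments, so their total variation distance is at most $\sqrt{3\delta/2}\le1/2$. When the mean is $-\delta$, the algorithm therefore pulls arm 2 at most $3T/4$ times in expectation. Its regret is at least $\delta T/4=\Lambda/(4\delta)$.

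**Key elements of the proof.** The money won in duel rounds is an unbiased estimate of the loss saved in betting rounds. Guards spend only this money, so their regret cancels against the savings. The savings do not depend on the comparator, and the cancellation holds in expectation. This is why an arbitrary bound on expected regret survives.

In the stochastic regime, bets on $a^*$ win a fixed share of the regret that the copies incur while $a^*$ has substantial probability. These winnings cannot exceed about $U$, because $\mathcal G_{a^*}$ would then take all remaining rounds.

The remaining difficulty is that a black box may occasionally abandon $a^*$ altogether, for example after a restart. Duels then reveal nothing about $a^*$. The random weights $w$ make the three copies run at unrelated speeds. The regret incurred while all three have abandoned $a^*$ is then $O(\Lambda/\Delta_{\min}+c+1)$ for fixed $\varepsilon$.

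**Implementation.** The reduction needs only samples from the action distributions of the copies. Accounts and guards can be created on first use, and the bookkeeping takes $O(\log T)$ operations per round.

## 5 Best-of-both-worlds with data-dependent bounds in bandits

To apply Theorem 1 it remains to supply guards. Section 5.1 gives a guard suited to MAB, and Section 5.2 gives one for large action sets.

### 5.1 Multi-armed bandits

Tsallis-INF [28] can be run on top of duels, and its usual analysis yields a certificate (Appendix C).

**Proposition 1.** *Every game with $\kappa$-duels has a certified algorithm with $\mathbb EB_T\le144\kappa^2H$ in the stochastic regime.*

**Corollary 2.** *In a game with $\kappa$-duels, any algorithm $\mathcal A$ can be converted into one with $\mathsf{Reg}_T(b)\le4g(\bar\Phi)+1$ for all bounds $(\Phi,g)$ achieved by $\mathcal A$. Under the hypothesis of Theorem 1 (II), its stochastic regret is*
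$$O\Big(\kappa^2\sum_{a\ne a^*}\frac{\log T}{\Delta_a}+\frac\Lambda{\Delta_{\min}}+c\Big).$$
*For MAB, $\kappa=2$.*

*Proof.* Take $\varepsilon=1/8$ and use Proposition 1 for every guard. If $T\ge k$, then $\log(kT)/\Delta_{\min}\le2H$. Otherwise $\mathsf{Reg}_T\le2T\le4H$. ∎

As an example, consider sparse signed losses. Corollary 3 of [23] gives an algorithm with regret at most $4\sqrt{2\,\mathbb E[L_2]\log k}+2k\log T+k+1/4$, for which no logarithmic stochastic bound is proved. By padding, this is a square-root bound. Theorem 1 converts the algorithm into one with regret
$$(1+8\varepsilon)\,4\sqrt{2\,\mathbb E[L_2]\log k}+O(k\log T)\qquad\text{and}\qquad O\Big(\varepsilon^{-4}\Big(H+\frac{\mathbb E\|\ell_1\|_2^2\,\log k}{\Delta_{\min}}\Big)\Big)$$
in the adversarial and stochastic regimes, respectively. Compared with Theorem 4 of [23], the factor $\sqrt{\log T}$ disappears and $\log^2T$ becomes $\log T$. The coefficient of $\log T$ here does not shrink with the sparsity.

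### 5.2 Large action sets

When $k$ is large, the sum over actions is too expensive. A guard can instead be built from worst-case algorithms for the game with one action removed (Appendix D).

**Proposition 2.** *Consider a game with $\kappa$-duels. Suppose that for each action $a$ and each $n$ there is an algorithm that never plays $a$ and has $\mathsf{Reg}_\tau(b)\le\sqrt{\Lambda_0n}$ for all $b\ne a$ whenever $\tau\le n$. Then there are guards with $U=O((\Lambda_0+\kappa^2)\log(T)/\Delta_{\min})$.*

For linear bandits with at most $k$ actions in $\mathbb R^d$ and losses in $[-1,1]$, exponential weights with John's exploration has regret $O(\sqrt{dn\log k})$ in $n$ rounds [7]. By padding, we may take $\Lambda_0=O(d\log k)$.

**Corollary 3.** *Any algorithm $\mathcal A$ for this problem can be converted into one with $\mathsf{Reg}_T(b)\le4g(\bar\Phi)+1$ for all bounds achieved by $\mathcal A$. Under the hypothesis of Theorem 1 (II), its stochastic regret is $O\big((d\log k\log T+\Lambda)/\Delta_{\min}+c\big)$.*

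## 6 Best-of-both-worlds with game-dependent bounds in partial monitoring

In this section there are $d$ outcomes. The *cell* of an action is the set of outcome distributions under which it is optimal. As in [23], we assume that no two actions have identical losses and that every nonempty cell has dimension $d-1$. Actions with nonempty cells are *Pareto optimal*. Two of them are *neighbors* if their cells intersect in dimension $d-2$.

A pair $(i,j)$ is *estimable from* $N\subseteq[k]$ if some function $f$ satisfies $\sum_{a\in N}f(a,\sigma(a,x))=\ell(i,x)-\ell(j,x)$ for all $x$. The game is *globally observable* if every pair is estimable from $[k]$. Following [5], this includes pairs with dominated actions. We call the game *locally observable* if, in addition, every pair of neighbors $(i,j)$ is estimable from $\{i,j\}$.

**Proposition 3.** *Every locally observable game has $\kappa$-duels for some finite $\kappa$ that depends on the game. Hence Corollary 2 applies to it.*

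The proof is in Appendix E.

When $\mathcal A$ has a certificate of its own, betting is unnecessary and it suffices to balance the certificates. The following is a partial-feedback version of the balancing arguments in [11, 6].

**Theorem 4.** *In any game, consider finitely many algorithms with certificates $B^i$ and weights $\pi_i>0$ summing to one. Delegate each round to an algorithm minimizing $B^i_{n_i+1}/\pi_i$, where $n_i$ counts its rounds so far. With $n_i$ denoting the final counts,*
$$\mathsf{Reg}_T\le\min_i\ \mathbb E\big[B^i_{\min\{n_i+1,T\}}\big]/\pi_i.$$

*Proof.* The rule at the last round delegated to $j$ gives $B^j_{n_j}/\pi_j\le B^i_{\min\{n_i+1,T\}}/\pi_i$. This also holds if $n_j=0$. Multiply by $\pi_j$ and sum over $j$. By (F1), $\mathsf{Reg}_T\le\sum_j\mathbb EB^j_{n_j}$. ∎

We apply this to exploration by optimization (EbO) [19]. In its $n$-th round, EbO computes a number $V_n\ge0$ that measures the current difficulty of the game. Appendix F recalls the definition and proves the following result.

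**Corollary 5.** *For every globally observable game and $\varepsilon\in(0,1/2]$, there is an algorithm whose adversarial regret is at most*
$$\frac1{1-\varepsilon}\,\mathbb E\Big[4+2\sqrt{3\log k\sum\nolimits_nV_n}\Big].$$
*The sum runs over the at most $T$ values computed by its EbO subroutine. The algorithm can be chosen to have either of the following guarantees as well.*

*(a) Its stochastic regret is $O(\gamma^2\log k\log T/(\varepsilon\Delta_{\min}^2))$. Here $\gamma\ge2$ bounds the unbiased estimates of loss differences obtained from one uniformly random action.*

*(b) If the game has $\kappa$-duels, its regret under a $(\Delta,C,T)$ self-bounding constraint is $O(U+\sqrt{UC})$, where $U=\kappa^2H/\varepsilon^2$.*

Part (a) answers the last question in the conclusion of [23]. Part (b) removes the extra logarithms in $T$ from Corollary 5 of [23], although $\kappa$ may exceed the polynomial game constants there. Both parts hold with EbO replaced by any certified algorithm and the displayed bound replaced by its certificate.

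## 7 Conclusion and future work

We have shown that monotone data-dependent bounds and logarithmic stochastic regret are compatible in every game with duels. The price is a constant factor in the adversarial regime and an unavoidable additive term in the stochastic regime. A new data-dependent algorithm can therefore be designed for the adversarial regime alone.

Several questions remain. Theorem 1 (II) relies on the independence of the three copies, so we obtain a guarantee under corruption only for certified algorithms. Bounds that hold only against oblivious adversaries are not covered, because the copies see adaptively chosen subsequences. Finally, we do not know whether a black-box theorem holds with several optimal actions or in games without duels.

## References

[1] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.

[2] N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML 2014.

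[3] P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT 2016.

[4] S. Banerjee, A. Bhatt, C. L. Yu. The SMART approach to instance-optimal online learning. COLT 2024.

[5] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[6] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Online linear optimization with many hints. NeurIPS 2020.

[7] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT 2012.

[8] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.

[9] S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT 2012.

[10] C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT 2023.

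[11] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[12] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.

[13] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT 2014.

[14] S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT 2021.

[15] S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT 2022.

[16] S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. COLT 2024.

[17] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.

[18] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

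[19] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT 2020.

[20] Q. Nguyen, S. Ito, J. Komiyama, N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. COLT 2025.

[21] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS 2014.

[22] T. Tsuchiya, S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS 2024.

[23] T. Tsuchiya, S. Ito, J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: Sparsity, game-dependency, and best-of-both-worlds. NeurIPS 2023.

[24] T. Tsuchiya, S. Ito, J. Honda. Exploration by optimization with hybrid regularizers: Logarithmic regret with adversarial robustness in partial monitoring. ICML 2024.

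[25] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.

[26] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML 2016.

[27] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[28] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Additional related work

**Combining algorithms.** With full information, regret is observable and algorithms can be combined with multiplicative overhead [11, 6, 4]. Banerjee et al. [4] ask for bandit counterparts. The closest bandit result is the reduction of [10], which also handles corruption and is in that respect stronger than Theorem 1.

**Betting against a baseline.** Our account update is a version of the Prod algorithm with constant regret to a baseline [12, 21], with several learning rates as in [13]. Conservative bandits [26] also restrict exploration to a budget measured against a baseline. The new steps are to fund a certified algorithm with the winnings, to obtain the comparisons from duels at no extra loss, and to desynchronize copies so that the winnings are large enough.

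**Guards.** Proposition 1 is the analysis of Tsallis-INF [28] combined with a reduction familiar from dueling bandits [2]. Proposition 2 uses negative regret against suboptimal actions to justify checking them less often, as in [9, 3]. Splitting the actions into a candidate and the rest follows [10].

**Learning rates and partial monitoring.** The approach of [23] was developed further in [16, 22]. BOBW algorithms with $O(\log T)$ regret in globally observable games are known [24, 22]. Their adversarial bounds are worst-case bounds for the game and are not expressed through the values $V_n$.

## B Proof of Theorem 1

### B.1 Bookkeeping

Call $K_a=W_a+P_a$ the *capital* of $a$. Initially $\sum_aK_a\le1$. The accounts remain positive because $|\lambda_r(1-\theta_J)Y|\le1/2$. Since $(1-\theta_a)\sum_r\lambda_rZ_{a,r}=\theta_a$, a duel round changes $K_J$ by exactly $\theta_JY$. Transfers and all other rounds leave the capital unchanged. The rules also give three invariants.

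1. We always have $B^a_{n_a}\le P_a$.
2. Between rounds, $W_a\le2(P_a+1)$, because a transfer leaves $W_a\le P_a$. Hence $K_a\le3P_a+2$.
3. Each transfer at least doubles $P_a+1$. Hence action $a$ has had at most $\log_2(1+P_a)$ transfers.

Let $\mathcal O$ be the set of open rounds. Whether $t\in\mathcal O$ is determined before round $t$, as are $p_t$ and the stakes.

### B.2 Proof of Part (I)

Fix an open round, and condition on the past and on $x_t$. The expected loss is $\langle p_t,\ell_t\rangle$ in a base round and at most $\langle p_t,\ell_t\rangle$ in a duel round. In a betting round it is
$$\langle p_t,\ell_t\rangle-\mathbb E[\theta_J(\ell_{tI}-\ell_{tJ})].$$
The subtracted term equals the expected increase of $\sum_aK_a$ in a duel round, and the two types of round are equally likely. Summing over open rounds, with $K_a$ and $P_a$ now denoting final values, gives
$$\mathbb E\sum_{t\in\mathcal O}(\ell_{tA_t}-\ell_{tb})\le\mathbb E\sum_{t\in\mathcal O}\langle p_t-e_b,\ell_t\rangle+1-\mathbb E\sum_aK_a.$$
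By (F1) and invariant 1, the regret on the rounds of $\mathcal G_a$ is at most $\mathbb EB^a_{n_a}\le\mathbb EP_a\le\mathbb EK_a$. Adding these bounds yields
$$\mathsf{Reg}_T(b)\le1+\mathbb E\sum_{t\in\mathcal O}\langle p_t-e_b,\ell_t\rangle.\tag{3}$$
An open round is delegated to copy $j$ with conditional probability $(1-2\varepsilon)w_j$. Therefore
$$\sum_j\mathsf{Reg}^{(j)}(b)=(1-2\varepsilon)\,\mathbb E\sum_{t\in\mathcal O}\langle p_t-e_b,\ell_t\rangle,$$
which proves (2).

By (F1) and the monotonicity of $\Phi$ and $g$, each $\mathsf{Reg}^{(j)}(b)$ is at most $g(\bar\Phi)$. This gives the second claim.

Given the past and $x_t$, each of copies 2 and 3 receives round $t$ with probability at most $\varepsilon^2$. For a square-root bound, each therefore has regret at most $\varepsilon\sqrt{\bar\Phi}+c$. The last claim follows from $(1+2\varepsilon)/(1-2\varepsilon)\le1+8\varepsilon$ and $3/(1-2\varepsilon)\le6$. ∎

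### B.3 Proof of Part (II)

Write $\delta=\Delta_{\min}$. If $\delta<2\kappa/T$, then $\kappa^2/\delta>T$ and the claim is trivial. Assume $\delta\ge2\kappa/T$, which also gives $\kappa\le T$.

**Splitting the regret.** Let $\rho_t^j=\langle p_t^j,\Delta\rangle$ and $u_t^j=1-p^j_{ta^*}$. All weights are at least $\varepsilon^2/2$, so for each $j$,
$$1\le\sum_{i\ne j}(1-u_t^i)+\prod_{i\ne j}u_t^i\le\frac2{\varepsilon^2}\,p_{ta^*}+\prod_{i\ne j}u_t^i.$$
Multiply by $w_j\rho_t^j$, sum over $j$, and use (3) with $b=a^*$. This gives
$$\mathsf{Reg}_T\le1+\frac2{\varepsilon^2}\,\mathbb E\sum_{t\in\mathcal O}p_{ta^*}\langle p_t,\Delta\rangle+\mathbb E\sum_{t\in\mathcal O}Q_t,\qquad Q_t=\sum_jw_j\rho_t^j\prod_{i\ne j}u_t^i.\tag{4}$$

**Regret seen by the duels.** Let $\mathcal D$ be the set of duel rounds with $J=a^*$, and let $\theta_t$ be the stake of $a^*$ in round $t$. In such a round, $Y_t$ has conditional mean $\Delta_I$ given the past and $I$. Thus
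$$\varepsilon\,\mathbb E\sum_{t\in\mathcal O}p_{ta^*}\langle p_t,\Delta\rangle=\mathbb E\sum_{t\in\mathcal D}\theta_tY_t+\mathbb E\sum_{t\in\mathcal D}(1-\theta_t)Y_t.\tag{5}$$

The sum $\sum_{\mathcal D}\theta_tY_t$ is the total increase of $K_{a^*}$. At the start of the last open round, the guard of $a^*$ is unaffordable. Hence $P_{a^*}<B^{a^*}_T$ at that time, where $B^{a^*}_T$ refers to the stand-alone run in (F2). That round adds at most $\kappa$ to the capital. By invariant 2,
$$\mathbb E\sum_{t\in\mathcal D}\theta_tY_t\le3U+2+\kappa.\tag{6}$$

For the other sum, choose $r$ with $\delta/(4\kappa)<2^{-r}\le\delta/(2\kappa)$. Since $1/T\le\delta/(2\kappa)\le1/2$, we have $1\le r\le\lceil\log_2T\rceil$. Put $\lambda=\lambda_r$, so that $\delta/(4\kappa^2)<\lambda\le\delta/(2\kappa^2)$.

The account $Z_{a^*,r}$ starts above $1/(2kT)$. Its final value and the final purse are each at most $1+\kappa T\le1+T^2$. Invariant 3 and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
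$$\sum_{t\in\mathcal D}\big[\lambda(1-\theta_t)Y_t-\lambda^2(1-\theta_t)^2Y_t^2\big]\le\log\big(2kT(2+T^2)^2\big).$$
Since $Y_t=0$ when $I=a^*$, we have $\lambda Y_t^2\le\lambda\kappa^2\Delta_I/\delta\le\Delta_I/2$. The expectation of the left side is therefore at least $\frac\lambda2\,\mathbb E\sum_{\mathcal D}(1-\theta_t)Y_t$. Hence
$$\mathbb E\sum_{t\in\mathcal D}(1-\theta_t)Y_t=O\big(\kappa^2\log(kT)/\delta\big).\tag{7}$$

**Regret hidden from the duels.** By (F2), we may generate in advance the three stand-alone runs, the weights $w$, and the sequence of copies selected in base rounds. For every $n<T$, these determine the value $Q^{(n)}$ of $Q_t$ after $n$ base rounds, whether or not that many occur. An open round is a base round with probability at least $1/2$, so
$$\mathbb E\sum_{t\in\mathcal O}Q_t\le2\sum_{n=0}^{T-1}\mathbb EQ^{(n)}.$$
Below, all sums over $n$ and $m$ are restricted to values less than $T$.

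Let $\rho(m)$ and $u(m)$ be the expectations of $\rho^j$ and $u^j$ after $m$ rounds of a stand-alone run. Let $R(n)=\sqrt{\Lambda n}+c$. By hypothesis,
$$\sum_{m<n}\rho(m)\le R(n),\qquad\sum_{m<n}u(m)\le R(n)/\delta.\tag{8}$$
Put $M=\Lambda/\delta+c+2$ and $n_0=\lceil M/\delta\rceil$. Then $n_0\le2M/\delta$ and $R(n_0)\le3M$. Since $Q^{(n)}\le\sum_jw_j\rho^j$, the sum $\sum_{n<n_0}\mathbb EQ^{(n)}$ is at most the regret of the copies in the first $n_0$ base rounds. This is at most $3R(n_0)\le9M$.

For later rounds we use the random weights. The density of $(w_2,w_3)$ is at most $4/\varepsilon^4$. By the Dirichlet integral, the first $n$ base rounds are split among the copies as $(m_1,m_2,m_3)$ with probability at most
$$\frac4{\varepsilon^4}\int_{\text{simplex}}\frac{n!}{m_1!\,m_2!\,m_3!}\,w_1^{m_1}w_2^{m_2}w_3^{m_3}\,dw_2\,dw_3=\frac4{\varepsilon^4(n+1)(n+2)}.$$
The three runs are independent of one another and of this split. Using $w_j\le1$ and (8), we obtain for any $N\ge1$
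$$\sum_{N\le n<2N}\mathbb EQ^{(n)}\le\frac{12}{\varepsilon^4N^2}\sum_{m_1,m_2,m_3<2N}\rho(m_1)u(m_2)u(m_3)\le\frac{12\,R(2N)^3}{\varepsilon^4N^2\delta^2}.$$
For $N=2^in_0$, we have $R(2N)\le3M\,2^{(i+1)/2}$ and $N\delta\ge2^iM$. The right side is then $O(\varepsilon^{-4}M2^{-i/2})$. Summing over $i\ge0$ gives
$$\mathbb E\sum_{t\in\mathcal O}Q_t=O(\varepsilon^{-4}M).\tag{9}$$
Substituting (5), (6), (7), and (9) into (4) completes the proof. ∎

## C Proof of Proposition 1

Run FTRL with $\psi=-2h$, where $h(q)=\sum_i\sqrt{q_i}-1$, and with $\beta_n=2\sqrt n$. In round $n$, draw $I,J\sim q_n$ independently and run the duel $(I,J)$. Set $z=(Y+\kappa)/(2\kappa)\in[0,1]$ and $\hat y_n=z\,e_I/q_{nI}$. Given the past and the outcome, the expected loss is at most $\langle q_n,\ell_n\rangle$, and
$$2\kappa\,\mathbb E\langle\hat y_n,q_n-e_b\rangle=\langle q_n-e_b,\ell_n\rangle.$$

The $n$-th penalty term in (1) is at most $4h(q_n)/\sqrt n$. In the stability term we may replace $\hat y_n$ by $v=\hat y_n-z\mathbf 1$, whose entries are at least $-1$. The divergence is $D_\psi(q,q_n)=\sum_i(\sqrt{q_i}-\sqrt{q_{ni}})^2/\sqrt{q_{ni}}$. Writing $\sqrt{q_i}=(1-y)\sqrt{q_{ni}}$, coordinate $i$ contributes
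$$2v_iq_{ni}\,y-\big(v_iq_{ni}+\beta_n\sqrt{q_{ni}}\big)y^2\le\frac{2v_i^2q_{ni}^{3/2}}{\beta_n},$$
because the bracket is at least $\beta_n\sqrt{q_{ni}}/2$. Moreover, $\mathbb Ev_i^2\le(1-q_{ni})/q_{ni}$ and $\sum_i\sqrt{q_i}(1-q_i)\le2h(q)$. The expected stability is thus at most $2h(q_n)/\sqrt n$.

Apply (1) at $n=\tau$. Since the event $\{m\le\tau\}$ is determined before round $m$,
$$\mathsf{Reg}_\tau(b)\le\mathbb E\sum_{m\le\tau}\langle q_m-e_b,\ell_m\rangle\le\mathbb EB_\tau,\qquad B_n=12\kappa\sum_{m\le n}\frac{h(q_m)}{\sqrt m}.\tag{10}$$
So $B$ is a certificate. Since $h(q)\le\sum_{i\ne a^*}\sqrt{q_i}$, the Cauchy–Schwarz inequality gives
$$B_n\le12\kappa\sqrt{H\sum\nolimits_{m\le n}\langle q_m,\Delta\rangle}.\tag{11}$$
In the stochastic regime, (10), (11), and Jensen's inequality imply $\mathbb EB_T\le12\kappa\sqrt{H\,\mathbb EB_T}$. The claim follows. ∎

## D Proof of Proposition 2

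**Algorithm.** Let $L=\lceil\log_2(16T)\rceil\ge5$ and $\Lambda_1=\Lambda_0+4\kappa^2$. The guard $\mathcal G_a$ runs in *stages* with parameters $n=1,4,16,\dots$ and $h=\sqrt{\Lambda_1n}$. A stage consists of $8L$ *tests* and maintains a level $i$, which starts at $0$.

Each test starts a sum $S=0$ and a fresh copy of the assumed algorithm for $(a,n)$, with action distribution $p_t$. In each round, the guard plays $a$ with probability $1-2^{-i}$, and otherwise makes a *probe*. A probe does one of the following with equal probability:

- It delegates the round to the copy.
- It draws $I\sim p_t$, runs the duel $(I,a)$, and adds the output to $S$.

The test succeeds as soon as $S\ge7h$. Otherwise it fails when $S\le-h$ or after $n$ probes. Success raises the level by one, and failure changes it to $\max\{i-1,0\}$.

**Certificate.** Condition on the start of a test at level $i$. Let $\chi$ indicate success, with $\chi=0$ if the game stops during the test. Since $\kappa\le h$, the final $S$ lies in $[-2h,8h]$. With sums over the rounds of the test,
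$$\mathbb ES=2^{-i-1}\,\mathbb E\sum_t\langle p_t-e_a,\ell_t\rangle.$$
The regret of the test against $a$ is at most $\frac34\,2^{-i}\,\mathbb E\sum_t\langle p_t-e_a,\ell_t\rangle=\frac32\,\mathbb ES\le12h$.

For $b\ne a$, the regret of the copy equals $2^{-i-1}\,\mathbb E\sum_t\langle p_t-e_b,\ell_t\rangle$, and by (F1) it is at most $h$. Hence
$$\mathbb E\sum_t(\ell_{ta}-\ell_{tb})\le2^{i+1}(h-\mathbb ES)\le6h\,\mathbb E\big[2^i(1-3\chi)\big].$$
Let $i'$ be the next level, treating an interruption as a failure. Checking success, failure at $i\ge1$, and failure at $i=0$ shows that $2^i(1-3\chi)\le2(2^i-2^{i'})+1$. Summing over the tests begun in a stage gives
$$\sum_{\text{tests}}2^i(1-3\chi)\le2+8L\le9L.\tag{12}$$
A stage therefore has conditional regret at most $96hL+54hL=150hL$ against every action. Charging this amount at the start of each stage defines a certificate.

**Stochastic regime.** Let $a=a^*$, and imagine that the guard runs forever. Consider a stage with $h\ge16\Lambda_1/\Delta_{\min}$, which is equivalent to $n\Delta_{\min}\ge16h$.

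Each probe adds to $S$ a variable with conditional mean at least $\Delta_{\min}/2$ and absolute value at most $\kappa$. By the maximal inequality for martingales, the martingale part of $S$ stays in $(-h,h)$ for $n$ probes with probability at least $1-\kappa^2n/h^2\ge3/4$. On this event the test succeeds.

The level is at least the number of successes minus the number of failures. By the Azuma–Hoeffding inequality, it is at most $L$ after $8L$ tests with probability at most $e^{-9L/16}\le1/16$. Otherwise the stage completes a test at level $L$. The first such test makes a probe within $T$ rounds with probability at most $T2^{-L}\le1/16$. Thus the stage ends within $T$ rounds with probability at most $1/8$.

The charges double from stage to stage. Those up to and including the first stage considered above total $O(L\Lambda_1/\Delta_{\min})$. The $j$-th stage after it is reached with probability at most $8^{-j}$. Hence $\mathbb EB_T=O(L\Lambda_1/\Delta_{\min})$. ∎

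## E Proof of Proposition 3

Fix $i\ne j$. Consider the matrix game $M_{ax}=\ell(a,x)-\frac12(\ell(i,x)+\ell(j,x))$, in which the row player minimizes. The uniform distribution on $\{i,j\}$ shows that its value is at most $0$. We find a distribution $\mu$ with $\mu^\top M\le0$ such that $(i,j)$ is estimable from the support of $\mu$.

If the value is negative, we can choose $\mu$ with full support and use global observability.

If the value is zero, strict complementarity in linear programming gives optimal strategies $\mu$ and $y$ such that $\mu_a>0$ exactly when $(My)_a=0$. We have $My\ge0$ and $(My)_i+(My)_j=0$. So the support $N$ of $\mu$ contains $i$ and $j$, and it consists exactly of the actions whose cells contain $y$.

Take a convex neighborhood of $y$ in the simplex that meets only the cells of actions in $N$. These cells are full-dimensional and convex, so each has interior points in the neighborhood. Join generic interior points of the cells of $i$ and $j$ by a segment inside it. The segment avoids all intersections of two cells that have dimension less than $d-2$, so consecutive cells along it are neighbors (compare [5]). Adding their local estimators shows that $(i,j)$ is estimable from $N$.

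In both cases, let $f$ be the estimator, extended by zero outside the support. Put $\mu'=\mu/2+(e_i+e_j)/4$. Play $A\sim\mu'$ and output $Y=f(A,\sigma(A,x))/\mu'_A$. This is a duel, and $Y$ is bounded because the game is finite. ∎

## F Proof of Corollary 5

**EbO is certified.** Let $q_n$ be the FTRL output for the negative Shannon entropy, and let $\xi(z)=e^{-z}+z-1$. For an action distribution $p$ and an estimator $\hat y$ computed from the action $A\sim p$ and its signal, consider
$$\max_{x,b}\ \mathbb E\Big[\ell(A,x)-\ell(b,x)-\langle\hat y,q_n-e_b\rangle+\beta_n\sum_iq_{ni}\,\xi(\hat y_i/\beta_n)\Big],$$
where $b$ ranges over Pareto optimal actions. EbO uses a pair $(p,\hat y)$ that minimizes this quantity, exactly or approximately. Let $v_n$ be the positive part of the value obtained, and let $V_n=\beta_nv_n$. We may assume $v_n\le2$, since $\hat y=0$ achieves this.

The stability term in (1) is at most $\beta_n\sum_iq_{ni}\xi(\hat y_i/\beta_n)$, and the total penalty is at most $\beta_n\log k$. Hence $B_n=\beta_n\log k+\sum_{m\le n}v_m$ satisfies the certificate inequality for Pareto optimal $b$. By the minimax theorem, every other action is weakly dominated by a mixture of these, so $B$ is a certificate.

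Set $\beta_1=2/\log k$ and $\beta_{n+1}=\beta_n+v_n/\log k$. Then $\beta_{n+1}^2-\beta_n^2\le3V_n/\log k$, and therefore
$$B_n\le2\beta_{n+1}\log k\le4+2\sqrt{3\log k\sum\nolimits_{m\le n}V_m}.$$
Apply Theorem 4, giving weight $1-\varepsilon$ to EbO and weight $\varepsilon$ to a second certified algorithm. This proves the adversarial bound. It remains to choose the second algorithm.

**Part (a).** By global observability, a uniformly random action yields a vector $\hat y$ such that $\hat y_b-\hat y_a\in[-\gamma,\gamma]$ is unbiased for $\ell_{tb}-\ell_{ta}$. Modify the guard of Appendix D as follows.

- Set $h=\gamma\sqrt{2n\log(16k)}$.
- Begin each stage with $n$ uniformly random actions, and let $a$ minimize the sum of their estimates.
- In a probe, play a uniformly random action and add $\hat y_b-\hat y_a$ to a sum $S_b$ for each $b\ne a$. Apply the same stopping rule to $S=\min_{b\ne a}S_b$.

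A test has regret at most $2n$ against $a$. For $b\ne a$, we have $S_b\ge-2h$ always and $S_b\ge7h$ on success. Hence
$$\mathbb E\sum_t(\ell_{ta}-\ell_{tb})=-2^i\,\mathbb ES_b\le3h\,\mathbb E\big[2^i(1-3\chi)\big].$$
By (12), charging $18Ln+27Lh$ per stage defines a certificate. These charges grow by a factor between $2$ and $4$ per stage.

Now consider the stochastic regime and a stage with $n\ge128\gamma^2\log(16k)/\Delta_{\min}^2$, so that $n\Delta_{\min}\ge8h$. By the maximal form of Hoeffding's inequality and a union bound over $b$, we have $a=a^*$ with probability at least $15/16$. Given $a=a^*$, each test succeeds with probability at least $15/16$ for the same reason.

As in Appendix D, the stage ends within $T$ rounds with probability at most $1/16+1/8=3/16$. Since $4\cdot3/16<1$, summing the charges gives $\mathbb EB_T=O(\gamma^2\log k\log T/\Delta_{\min}^2)$. Theorem 4 and (F2) complete the proof of (a).

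**Part (b).** Use the algorithm of Appendix C. A duel plays each of its two actions with probability at least $1/4$. Summing over the rounds of this algorithm, we therefore have
$$\mathbb E\sum_m\langle q_m,\Delta\rangle\le2\,\mathbb E\sum_{t\le T}\Delta_{A_t}\le2(\mathsf{Reg}_T+C).$$
One increment of its certificate is at most $12\kappa\sqrt k$. Theorem 4 and (11) now give
$$\mathsf{Reg}_T\le\frac{12\kappa}\varepsilon\Big(\sqrt{2H(\mathsf{Reg}_T+C)}+\sqrt k\Big).$$
Solving this inequality and using $H\ge(k-1)/2$ yields $\mathsf{Reg}_T=O(U+\sqrt{UC})$. ∎
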